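# A sharp speed–accuracy law for large populations of Poisson neurons quantifies the value of retuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory population rarely knows when it will be read out. We ask how accurate it can be at all decoding times together, and what it gains by changing its tuning during a response. We consider a static $d$-dimensional stimulus whose prior has a bounded density and exponential tails. It is encoded by conditionally independent Poisson neurons with bounded rates, whose tuning functions have arbitrary shapes and are switched at predetermined times. Plot accuracy, the logarithm of prior variance over minimal mean squared error, against speed, the reciprocal of decoding time. We prove that, on any fixed time window and to leading order in population size, the area under this curve is at most $\log(1+2/d)$ times the summed information rates of all tuning functions used. The constant is optimal in every dimension and for every number of retunings. It is approached on wide windows by nested binary codes in which each neuron fires rarely. Sustaining a fixed exponential decay of the error over a $K$-fold range of times therefore requires of order $\log K$ retunings per neuron, spread across the range. We also prove an area law, with constant $2/d$, for stationary networks with bounded rates and arbitrary dependence on spike history. No such network has an exponentially decaying error at all times.

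**Keywords:** Tuning functions, population coding, Bayesian decoding, adaptation, speed–accuracy tradeoff, mutual information.

## 1 Introduction

An animal may have to act on a stimulus at once, or it may be able to inspect it at length. Its sensory neurons must serve both cases. Their selectivity often changes while the stimulus stays fixed (Bredfeldt and Ringach, 2002), and adaptation is observed over a wide range of time scales (Fairhall et al., 2001).

Yaeli and Meir (2010) offered a functional explanation based on the minimal mean squared error (MMSE). For dense Gaussian tuning functions they found that the best width decreases with the decoding time. They proposed judging a code by its whole error curve, and their simulations showed a predetermined narrowing schedule doing better than constant widths. This leaves a basic question open. Could a static population with richer tuning functions do equally well? If it cannot, how much is a change of tuning worth?

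Most other work treats a single decoding time. This includes direct optimization of the error (Bethge et al., 2002; Harel and Meir, 2020; Kim et al., 2020) and grid codes whose precision is exponential in the number of neurons (Sreenivasan and Fiete, 2011; Mathis et al., 2012). It also includes the best error exponents for transmitting a parameter over Gaussian, Poisson and discrete channels (Burnashev, 1985; Burnashev and Kutoyants, 2001; Merhav, 2014). Such results cannot settle the question, because each deadline on its own is served well by some static code.

The closest earlier results concern layered messages that must be recovered exactly from different numbers of packets (Albanese et al., 1996; Yeung and Zhang, 1999; Jiang et al., 2014). We adapt their entropy argument to stationary networks, where it gives the constant $2/d$. For Poisson tuning functions it is not sharp, since it ignores the exponentially rare confusions that contribute to the squared error.

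In Section 2.1 we give a lower bound on the MMSE that accounts for these confusions. Section 2.2 derives the area law and shows that its constant is optimal. Section 2.3 determines how often tuning must change, and Section 2.4 treats stationary networks. The results are discussed in Section 3 and proved in Section 4, with three lemmas proved in the Supplementary Material.

## 2 Results

Let $X\in\mathbb R^d$ be a static stimulus. Throughout, its prior has a bounded density and satisfies $\mathbb E e^{c|X|}<\infty$ for some $c>0$. Gaussian and uniform priors are included. Logarithms are natural, and

$$\sigma^2=\mathbb E|X-\mathbb EX|^2,\qquad \rho=\frac2d,\qquad \theta=1+\frac2d .$$

Given $X$, the $M$ neurons emit independent Poisson spike trains with rates $\lambda_m(t,X)\in[0,\lambda_{\max}]$. We call this a *predetermined code* and write $\Lambda=M\lambda_{\max}$. The rate functions need only be measurable. Let $\mathrm{MMSE}(t)$ be the error of the posterior mean given the spikes in $[0,t]$. The *accuracy*

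$$L(t)=\log\frac{\sigma^2}{\mathrm{MMSE}(t)}$$

is nonnegative and nondecreasing. On a window $[t_0,t_1]$ with ratio $K=t_1/t_0>1$, the area under the plot of accuracy against speed $1/t$ is

$$\mathcal A=\int_{t_0}^{t_1}L(t)\,\frac{dt}{t^2}.$$

The *information rate* of a tuning function $\lambda$ (Skaggs et al., 1993) is

$$S(\lambda)=\mathbb E\left[\lambda(X)\log\frac{\lambda(X)}{\mathbb E\lambda(X)}\right].$$

If its mean rate is $q\lambda_{\max}$, then $S(\lambda)\le\lambda_{\max}\,q\log(1/q)\le\lambda_{\max}/e$.

### 2.1 A bound on the MMSE from two exposures

Keep each spike in $[0,t]$ independently with probability $a$. Let $I(t,a)$ be the mutual information between $X$ and the retained spikes.

**Theorem 1.** *There is a nonincreasing function $\eta$, depending only on the prior, with $\eta(T)\to0$ as $T\to\infty$, such that every predetermined code satisfies, for all $t>0$,*

$$L(t)\le\theta\, I(t,1/\theta)-I(t,1)+\Lambda t\,\eta(\Lambda t).\tag{1}$$

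For a scalar stimulus, the accuracy is thus bounded by three times the information in a third of the spikes, minus the information in all of them.

The classical rate–distortion bound is $L(t)\le\rho I(t,1)+O(1)$. Since $I(t,1/\theta)\le I(t,1)$, the leading term of (1) is never larger, and it can be far smaller. It vanishes when information grows linearly with the number of spikes, which is when the classical bound is most optimistic.

### 2.2 The area law

Suppose now that each neuron passes through finitely many tuning functions, switching at fixed times that may differ between neurons. List all tuning functions of all neurons as $\lambda_1,\lambda_2,\dots$, where $\lambda_j$ is in use during $[\tau_j,\tau_j')$. A static code has $M$ of them, and each retuning adds one.

**Theorem 2.** *Every such code satisfies, on every window,*

$$\mathcal A\le\log\Big(1+\frac2d\Big)\sum_jS(\lambda_j)+\Lambda\,\eta(\Lambda t_0)\log K.\tag{2}$$

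*The inequality also holds with $\sum_jS(\lambda_j)$ replaced by $2\Lambda/e+\sum_{j:\,t_0<\tau_j<t_1}S(\lambda_j)$.*

For a fixed window the last term is $o(M)$ as $M\to\infty$. The leading term does not depend on the window, so all decoding times share one budget. The next theorem shows that the whole budget can be used.

**Theorem 3.** *Fix $q\in(0,1)$ and $\varepsilon>0$, and put $C=\Lambda q\log(1/q)$. There is $\Gamma_0>1$ such that, for every integer $k\ge1$ and every $K\ge\Gamma_0^k$, some window of ratio $K$ has the following property. For all large $M$ there is a code with $k$ tuning functions per neuron, mean population rate at most $(1+\varepsilon)q\Lambda$, and*

$$\sum_jS(\lambda_j)\le(1+\varepsilon)kC,\qquad L(t)\ge(1-\varepsilon)\frac{kC\log\theta}{\log K}\;t\quad(t_0\le t\le t_1).$$

*In particular $\mathcal A\ge(1-\varepsilon)kC\log\theta$, so the constant in (2) is optimal for every $d$, $k$ and $q$.*

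The tuning functions in this construction are binary, with receptive fields nested over many spatial scales. The window lies at times for which $\lambda_{\max}t_1$ is small, so the population emits many spikes but each neuron rarely fires.

### 2.3 How often tuning must change

Consider codes with at most $kM$ tuning functions in total. Let $E(k,K)$ be the supremum of the exponents $E$ such that, on some window of ratio $K$ and for all large $M$, one of these codes has $\mathrm{MMSE}(t)\le\sigma^2e^{-E\Lambda t}$ throughout the window.

**Corollary.** *For all integers $k\ge1$ and all $K>1$,*

$$E(k,K)\le\frac{k\log(1+2/d)}{e\log K},$$

*and the ratio of the two sides tends to one as $(\log K)/k\to\infty$. For all $k$ and $K$, $E(k,K)$ equals $\min\{1,k/\log K\}$ up to factors depending only on $d$.*

*Moreover, if codes sustain an exponent $E$ on a fixed window as $M\to\infty$, then every subwindow of ratio $\Gamma$ contains on average at least*

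$$\frac{eE\log\Gamma}{\log(1+2/d)}-2-o(1)$$

*retunings per neuron.*

Indeed, an exponent $E$ gives $\mathcal A\ge E\Lambda\log K$, and $S(\lambda_j)\le\lambda_{\max}/e$. The two forms of Theorem 2 then give the first and last claims. Theorem 1 gives $E\le\rho/e$. The lower bounds follow from Theorem 3 with $q=1/e$, where for $K<\Gamma_0^k$ we use part of a window of ratio $\Gamma_0^k$.

### 2.4 Networks in a steady state

Recurrent connections or temporal codes might appear to offer a substitute for retuning. Consider finitely or countably many neurons with peak rates $\bar\lambda_m$ summing to $\Lambda<\infty$. We call their response a *steady-state code* if, given $X$:

- the spike trains are jointly stationary, with no simultaneous spikes;
- the intensity of neuron $m$, conditional on the whole spike history, is at most $\bar\lambda_m$.

Refractoriness, oscillations and noise correlations are allowed. The decoder observes $[0,t]$. We assume that the mean population rate is at most $q\Lambda$, with $0<q\le1/e$, and put $C=\Lambda q\log(1/q)$. For $q=1/e$ the assumption on the mean rate can be dropped.

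**Theorem 4.**

*(a) Every steady-state code satisfies, for $\Lambda t_0\ge1$,*

$$\int_{t_0}^\infty L(t)\,\frac{dt}{t^2}\le\frac2d\,C+O\Big(\frac{\Lambda}{\sqrt{\Lambda t_0}}\Big),$$

*with an implied constant depending only on the prior.*

*(b) If $1/q$ is an integer, the constant $2/d$ is optimal.*

*(c) Fix $\Lambda>0$ and a nondecreasing function $L_*\ge0$. Some steady-state code has $L(t)\ge L_*(t)$ for all large $t$ if and only if $\int_1^\infty L_*(t)\,t^{-2}dt<\infty$. In that case a static Poisson code with countably many neurons suffices.*

For example, the error of a steady-state code can be eventually below $\exp(-t/\log^2t)$, but not eventually below $\exp(-t/\log t)$.

## 3 Discussion

The advantage of dynamic tuning does not depend on Gaussian tuning functions. No choice of static shapes sustains a fixed error exponent over arbitrarily wide windows. By the Corollary, retunings concentrated near stimulus onset do not suffice either, since their number must grow with the logarithm of elapsed time. This gives a precise form to the suggestion of Yaeli and Meir (2010) that adaptation on multiple time scales serves accurate decoding. In the codes of Theorem 3, each retuning moves the receptive fields to finer spatial scales.

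The two sharp constants also compare retuning with recurrence. Take $1/q$ to be an integer, at least three. On wide windows the best area is $C\log(1+2/d)$ for static Poisson tuning and $2C/d$ for a steady-state network. The ratio is at most $2/\log3\approx1.82$. One predetermined retuning per neuron doubles the area, and so is worth more than any stationary dependence on spike history.

The results have limits. Theorems 1 and 2 concern accuracies proportional to population size, and their remainder hides the differences between codes whose error falls only polynomially. Spontaneous activity is allowed in the bounds, but the codes attaining them have none. Continuously drifting tuning is covered by Theorem 1 but not by Theorem 2. When $k$ is comparable to $\log K$ or larger, we determine $E(k,K)$ only up to a constant factor.

## 4 Methods

Implied constants depend only on $d$ and the prior unless stated otherwise. We use the standard calculus of point-process intensities (Brémaud, 1981).

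### 4.1 Information in Poisson observations

Let $\ell(x,y)=x\log(x/y)-x+y$. If $\hat f$ is a conditional expectation of $f$, and $y$ is measurable with respect to the same conditioning, then

$$\mathbb E\ell(f,y)=\mathbb E\ell(f,\hat f)+\mathbb E\ell(\hat f,y).\tag{3}$$

A *finite experiment* consists of finitely many weights $w_j>0$, with sum $T$, and functions $f_j:\mathbb R^d\to[0,1]$. Given $X$, we observe independent Poisson processes of rates $w_jf_j(X)$ in an auxiliary time $u$. Write $Y_u$ for the record up to $u$. For any function $V$ of $X$ (Kabanov, 1978; Guo et al., 2008),

$$I_V(u):=I(X;Y_u\mid V)=\int_0^uJ_V(v)\,dv,\qquad J_V(v)=\sum_jw_j\,\mathbb E\,\ell\big(f_j(X),\mathbb E[f_j(X)\mid V,Y_v]\big).\tag{4}$$

We omit $V$ when it is constant. By (3), $J_V$ is nonincreasing and lies in $[0,T/e]$. Thus $I_V$ is concave.

Divide $[0,t]$ into bins. The binned counts of a predetermined code form a finite experiment with $T=\Lambda t$, observed at $u=1$. Thinning by $a$ corresponds to stopping at $u=a$. As the bins are refined, the MMSE and both mutual informations converge to those of the spike trains, by martingale convergence. Theorem 1 therefore reduces to showing, uniformly over finite experiments, that

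$$L\le D+o(T),\qquad D=\theta I(1/\theta)-I(1).$$

By concavity and monotonicity, $0\le D\le\rho T/e$.

### 4.2 Derivation of the bound from two exposures

We use an initial part of the record to localize the stimulus, and then make the remaining part confuse two regions. This division follows the straight-line argument of Shannon et al. (1967). Here each region is a mixture of stimuli whose posterior keeps evolving. We handle this by driving all the mixtures with one source of noise.

Three lemmas are needed. Put $g(x,y)=\ell(\min\{x,y\},x)$. This function is continuous on $[0,1]^2$, with values in $[0,1]$.

**Lemma 1.** *Let $\gamma>0$ be small, let $T\ge T_0(\gamma)$, and let $0<a\le1$. Write $\pi$ for the posterior of $X$ given $Y_a$. There is a cube $Z=Z(X)$ containing $X$, taken from one of $\lceil\gamma^{-8}\rceil$ fixed grids, such that $r(Z)=-\log\operatorname{vol}(Z)\ge0$ and*

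$$H(Z\mid Y_a)=O(\gamma^4T),\qquad \mathbb E\,r(Z)\le I(Z;Y_a)+O(\gamma^4T),\qquad P\big(\pi(Z)>e^{-\gamma^4T/2}\big)=O(\gamma^4).$$

**Lemma 2.** *If $U,U'$ are independent and identically distributed in $[0,1]$, then $\mathbb Eg(U,U')\le\mathbb E\ell(U,y)$ for every $y\ge0$.*

**Lemma 3.** *For each $\gamma>0$ there is $N$ with the following property. Let $p_1,\dots,p_N,\bar p$ be $[0,1]$-valued functions on a space of measure at most one, with $\int\ell(p_i,\bar p)\le\kappa$ for all $i$. Then for some $i\ne j$, both $\int g(p_i,p_j)$ and $\int g(p_j,p_i)$ are at most $\kappa+\gamma$.*

Fix a small $\gamma$ and let $T$ be large.

**Localization.** Since $J$ is monotone and bounded by $T/e$, some interval $[a,a+\gamma^2]\subset[1/\theta-\gamma,1/\theta]$ has $J(a)-J(a+\gamma^2)=O(\gamma T)$. Take $Z$ from Lemma 1 for this $a$. For $u\ge a$ the chain rule gives

$$I(u)-I(a)\le H(Z\mid Y_a)+I_Z(u)-I_Z(a).\tag{5}$$

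Setting $u=a+\gamma^2$ and using concavity, we get

$$\gamma^2J(a+\gamma^2)\le O(\gamma^4T)+\gamma^2I_Z(a)/a.$$

Since $I_Z(a)=I(a)-I(Z;Y_a)$, it follows that

$$\mathbb E\,r(Z)\le I(a)-aJ(a)+O(\gamma T).\tag{6}$$

**Common noise.** Let $\Xi$ be a Poisson process of points $(u,j,v)$, with $u\in(a,1]$ and $v\in[0,1]$. It has intensity $w_j\,du\,dv$ and is independent of $Y_a$.

For each possible value $z$ of $Z$, build a record $Y^z$ on $(a,1]$ in time order. Let $p_j^z(u)$ be the posterior mean of $f_j(X)$ given $Z=z$, the record $Y_a$, and the continuation $Y^z$ before $u$. Include a point of $\Xi$ in $Y^z$ when $v<p_j^z(u)$. This is the usual Poisson embedding (Brémaud and Massoulié, 1996). The process $Y^z$ has intensity $w_jp_j^z$, so it has the law of the true continuation given $Y_a$ and $Z=z$.

With $\bar p_j=\mathbb E[f_j(X)\mid Y_a]$, define

$$Q_z=\int_a^1\sum_jw_j\,\ell(p^z_j,\bar p_j)\,du,\qquad G_{zz'}=\int_a^1\sum_jw_j\,g(p_j^z,p_j^{z'})\,du.$$

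Take $N$ from Lemma 3. Given $Y_a$, draw $z_1,\dots,z_N$ independently from the posterior of $Z$, and independently of $\Xi$. By (3), (4) and (5),

$$\mathbb EQ_{z_1}=\int_a^1\big(J(a)-J_Z(u)\big)du\le(1-a)J(a)+I(a)-I(1)+O(\gamma^4T).$$

Adding $\rho$ times (6) gives

$$\mu:=\mathbb E\big[\rho\,r(z_1)+Q_{z_1}\big]\le\theta I(a)-I(1)+(1-\theta a)J(a)+O(\gamma T)\le D+O(\gamma T).\tag{7}$$

The unknown slope $J(a)$ drops out because $a$ is close to $1/\theta$. This is the origin of the constant in the area law.

**A confusable pair.** As $\mu=O(T)$, Markov's inequality shows that $\rho r(z_1)+Q_{z_1}\le\mu+\gamma T$ with probability at least a constant times $\gamma$. For small $\gamma$, this is more than twice the exceptional probability in Lemma 1. Hence there is one grid, with cubes of volume $e^{-r}$, such that with probability at least some $\beta=\beta(\gamma)>0$,

$$z_1\text{ belongs to this grid},\qquad Q_{z_1}\le\kappa:=\mu+\gamma T-\rho r,\qquad \pi(z_1)\le e^{-\gamma^4T/2}.$$

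Call such a cube good. The cubes are independent and identically distributed given $(Y_a,\Xi)$. By Jensen's inequality, all $N$ are good with probability at least $\beta^N$. The probability that two good cubes touch or coincide is at most $N^23^de^{-\gamma^4T/2}$.

Apply Lemma 3 with the measure $w_j\,du/T$. With probability at least $\beta^N/2$, some two of the cubes, $z$ and $z'$, are at distance at least $e^{-r/d}$ and satisfy $G_{zz'},G_{z'z}\le\kappa+\gamma T$.

Let $Y^{zz'}$ consist of the spikes common to $Y^z$ and $Y^{z'}$. This record is symmetric in $z$ and $z'$. The Bayes estimate $\hat X(Y_a,Y^{zz'})$ must be at distance at least $e^{-r/d}/2$ from one of the two cubes. By exchangeability, the event

$$G_{z_1z_2}\le\kappa+\gamma T,\qquad \operatorname{dist}\big(\hat X(Y_a,Y^{z_1z_2}),z_1\big)\ge\tfrac12e^{-r/d}\tag{8}$$

has probability at least $\beta'=\beta^N/(2N^2)$.

**Change of measure.** Write $p_j=p_j^{z_1}$. Now draw $X$ from the posterior given $Z=z_1$, $Y_a$ and $Y^{z_1}$. Then $X\in z_1$, and $(X,Y_a)$ has its original law. By Bayes' formula, the density of $\Xi$ given $(X,Y_a,z_1,z_2)$, relative to its Poisson law, is

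$$\prod_{(u,j)\in Y^{z_1}}\frac{f_j(X)}{p_j(u)}\;\exp\Big(-\int_a^1\sum_jw_j\big(f_j(X)-p_j(u)\big)du\Big).$$

Thus, once $X$ is adjoined to the filtration, $\Xi$ has intensity $w_jf_j(X)/p_j$ on $\{v<p_j\}$. It follows that $Y^{z_1}$ has intensity $w_jf_j(X)$, and $Y^{z_1z_2}$ has intensity $c_jw_jf_j(X)$, where

$$c_j=\min\{1,\,p_j^{z_2}/p_j\}.$$

Where $p_j=0$ we have $f_j(X)=0$ almost surely, and we set $c_j=1$. Define

$$W=\sum_{(u,j)\in Y^{z_1z_2}}\log c_j(u)+\int_a^1\sum_jw_j(1-c_j)f_j(X)\,du .$$

Note that $G_{z_1z_2}=\int_a^1\sum_jw_jp_j(c_j\log c_j+1-c_j)\,du$. Therefore $W-G_{z_1z_2}$ equals

$$\sum_j\Big[\int\log c_j\,(dY_j^{z_1z_2}-w_jc_jp_j\,du)+\int(1-c_j)(dY_j^{z_1}-w_jp_j\,du)-\int(1-c_j)(dY_j^{z_1}-w_jf_j(X)\,du)\Big].$$

The first two terms are martingale integrals in the filtration without $X$, and the third is one in the filtration with $X$. After summing over $j$, each has second moment at most $T$, because $c\log^2c\le1$ on $[0,1]$. Hence

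$$P\big(|W-G_{z_1z_2}|>\gamma T\big)\le\frac{9}{\gamma^2T}.\tag{9}$$

Let $B$ be the event $|\hat X-X|\ge e^{-r/d}/2$. Given $(X,Y_a)$, let $F(u,y)$ be its probability in the true experiment when the counts on $(a,u]$ equal $y$. The backward equation is

$$\partial_uF+\sum_jw_jf_j(X)\big(F(u,y+e_j)-F(u,y)\big)=0.$$

Let $W_u$ be $W$ accumulated up to $u$. By this equation, the nonnegative process $e^{-W_u}F(u,Y_u^{z_1z_2})$ has drift

$$-e^{-W_u}\sum_{j:\,c_j=0}w_jf_j(X)\,F(u,Y_u^{z_1z_2}+e_j)\le0,$$

so it is a supermartingale. Comparing its means at $u=a$ and $u=1$, and using (8) and (9), we obtain

$$P_{\rm true}(B)\ge\mathbb E\big[e^{-W}F(1,Y^{z_1z_2})\big]\ge\tfrac12\beta'e^{-\kappa-2\gamma T}.$$

Consequently,

$$\mathrm{MMSE}\ge\tfrac14e^{-\rho r}P_{\rm true}(B)\ge\tfrac18\beta'e^{-\mu-3\gamma T}.$$

By (7), $L\le D+O(\gamma T)$ once $T$ exceeds a threshold depending only on $\gamma$ and the prior. Since $\gamma$ is arbitrary, Theorem 1 follows. ∎

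### 4.3 Derivation of the area law

Put $D(t)=\theta I(t,1/\theta)-I(t,1)\ge0$. By Theorem 1, it suffices to bound $\int_{t_0}^{t_1}D(t)\,t^{-2}dt$.

Let $\chi_j$ be the indicator of $[\tau_j,\tau_j')$, and let $T_j(t)=\int_0^t\chi_j$. The information $I(t,a)$ is an increasing function of the exposures $aT_j(t)$. Information is subadditive over conditionally independent observations. So, by (4), each added unit of exposure to $\lambda_j$ adds at most $S(\lambda_j)$. Therefore

$$I(\theta s,1/\theta)-I(s,1)\le\sum_jS(\lambda_j)\,\delta_j(s)_+,\qquad \delta_j(s)=\frac{T_j(\theta s)}\theta-T_j(s)=\int_0^s\big(\chi_j(\theta u)-\chi_j(u)\big)du.$$

The last integrand can be positive only on $[\tau_j/\theta,\tau_j)$. Hence $\delta_j\le0$ if $\tau_j=0$, and otherwise

$$\int_0^\infty\delta_j(s)_+\frac{ds}{s^2}\le\int_{\tau_j/\theta}^{\tau_j}\frac{du}u=\log\theta.\tag{10}$$

Substituting $t=\theta s$ in the first term of $D$ gives

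$$\int_{t_0}^{t_1}D(t)\frac{dt}{t^2}\le\int_{t_0/\theta}^{t_0}I(\theta s,1/\theta)\frac{ds}{s^2}+\sum_jS(\lambda_j)\int_{t_0}^{t_1/\theta}\delta_j(s)_+\frac{ds}{s^2},\tag{11}$$

where the last integral is read as zero if $t_1/\theta<t_0$.

Since $D\ge0$, we may enlarge the window in (11) until $t_0$ precedes every switch. The first integral on the right is then at most $\log\theta\sum_{\tau_j=0}S(\lambda_j)$. Together with (10), this proves (2).

For the second form, keep the original window. The first integral is at most $(\Lambda/e)\log\theta$. On $[t_0,t_1/\theta]$ we have $\delta_j\le0$ whenever $\tau_j'\le t_0$ or $\tau_j\ge t_1$. Each remaining tuning function either starts inside the window or is in use at $t_0$. Those in use at $t_0$ have total information rate at most $\Lambda/e$. Applying (10) completes the proof. ∎

### 4.4 Nested codes

We use superposition coding (Cover, 1972), with layer sizes in geometric progression.

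**A static code.** Replace $X$ by its nearest point in $[-M^2,M^2]^d$. Stimuli outside this cube contribute at most $e^{-c'M^2}$ to the error, for some $c'>0$ and all large $M$.

Given $0=R_0<R_1<\dots<R_n$, take nested dyadic partitions of the cube. Level $0$ is the whole cube, and level $j$ has between $e^{MR_j}$ and $2^de^{MR_j}$ cells. For each neuron, independently mark each cell of levels $1,\dots,n$ with probability $q^{1/n}$. The neuron fires at rate $\lambda_{\max}$ if all $n$ cells containing the stimulus are marked, and is silent otherwise.

The decoder descends through the partitions. At each level it chooses a child that is marked for every neuron that has fired, and it stops if there is none. It reports a point of the last cell chosen.

The true child always qualifies. By time $t$, each neuron independently excludes a given false child of the true parent with probability

$$v(t)=q(1-q^{1/n})(1-e^{-\lambda_{\max}t}).$$

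There are at most $2^de^{M(R_j-R_{j-1})}$ such children at level $j$. A first mistake there costs a squared error of $O(M^4e^{-\rho MR_{j-1}})$. Averaged over the marks, the MMSE is therefore at most

$$O(M^4)\Big[\sum_{j=1}^ne^{M(R_j-\theta R_{j-1}-v(t))}+e^{-\rho MR_n}\Big]+e^{-c'M^2}.\tag{12}$$

In particular, a single level with $R_1=v(t)/\theta$ gives accuracy at least $\rho v(t)M/\theta-O(\log M)$ at time $t$.

**Proof of Theorem 3.** Take $\varepsilon$ small and choose the time unit so that $\lambda_{\max}=1$. Set

$$t_1=\varepsilon,\qquad t_0=\varepsilon/K,\qquad \Gamma=K^{1/k},\qquad s_i=t_0\Gamma^i.$$

All neurons retune at $s_1,\dots,s_{k-1}$. Let $n$ be the least integer with $\rho\varepsilon\theta^{n-1}\ge\Gamma$, and put $b=(1-\varepsilon)q(1-q^{1/n})$. Then $v(t)\ge bt$ for $t\le\varepsilon$, and

$$b\sim(1-\varepsilon)\,q\log(1/q)\,\frac{\log\theta}{\log\Gamma}\qquad(\Gamma\to\infty).$$

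In epoch $i$, a fraction $1-\varepsilon$ of the neurons uses the static code with $R_j=\varepsilon bs_{i-1}\theta^{j-1}$ for $1\le j\le n$. These values satisfy

$$R_1=\varepsilon bs_{i-1},\qquad R_j-\theta R_{j-1}=0\quad(j\ge2),\qquad \rho R_n\ge bs_i.$$

By (12), observing this code for a duration $t\in[s_{i-1},s_i]$ gives accuracy at least $(1-\varepsilon)^2bMt-o(M)$. This covers $[s_0,s_1]$ in the first epoch. In each later epoch it covers the times $[s_{i-1}/\varepsilon,s_i]$, at the cost of another factor $1-\varepsilon$ for the late start.

The other $\varepsilon M$ neurons use a single-level code designed for the end of the epoch. If $\Gamma\ge2$, epoch $i$ lasts at least $s_i/2$. At time $s_i$ these neurons therefore give accuracy at least

$$\frac{\varepsilon\rho\,q(1-q)}{4\theta}\,Ms_i-o(M).$$

For large $\Gamma$ this exceeds $bMs_i/\varepsilon$, because $b\to0$. As $L$ is nondecreasing, this covers the remaining times $[s_i,s_i/\varepsilon]$. The required lower bound on $\Gamma$ does not depend on $k$.

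It remains to fix the marks. Take a finite grid of times containing every $s_i$, with successive ratios at most $1+\varepsilon$. By Markov's inequality, with probability tending to one all the averaged error bounds hold on this grid within a factor $M$. Monotonicity then gives $L(t)\ge(1-O(\varepsilon))bMt$ on the whole window.

The prior probability $q_j$ of a receptive field has mean $q$, and $S(\lambda_j)=q_j\log(1/q_j)$. Concavity and the law of large numbers give the stated bounds on the mean rate and on $\sum_jS(\lambda_j)$, again with probability tending to one. Rescaling $\varepsilon$ completes the proof. ∎

### 4.5 Steady-state codes

**Proof of Theorem 4(a).** We adapt the sliding-window entropy argument (Albanese et al., 1996; Jiang et al., 2014). For a function $V$ of $X$, let $\mathcal K_V(t)$ be the mean relative entropy of the record on $[0,t]$, given $V$, from independent Poisson processes of rates $q\bar\lambda_m$.

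By stationarity and the chain rule, $\mathcal K_V(t+h)-\mathcal K_V(t)$ is the relative entropy of a segment of length $h$, conditioned on $V$ and on a past of length $t$. This is nondecreasing in $t$. Hence $\mathcal K_V$ is convex, and $\mathcal K_V(t)/t$ is nondecreasing.

Let $\nu_m\le\bar\lambda_m$ be the intensities given $V$ and the observed past. Then

$$\mathcal K_V(t)=\mathbb E\int_0^t\sum_m\ell(\nu_m,q\bar\lambda_m)\,du\le\mathbb E\int_0^t\sum_m\Big[\nu_m\Big(\log\frac1q-1\Big)+q\bar\lambda_m\Big]du\le Ct .$$

For $q=1/e$, the last step needs no bound on the mean rate.

Put $\delta=(\Lambda t_0)^{-1/2}$ and $s_j=t_0(1+\delta)^j$. Let $V_j$ be the dyadic cube containing $X$ whose side is the least integer power of two not below $\sqrt{\mathrm{MMSE}(s_j)}$. These cubes are nested. Let $V_{-1}$ be constant, and write $H_j=H(V_j)$.

The bounded density gives $H_j\ge L(s_j)/\rho-O(1)$. The lattice displacement from the cube containing the estimate to $V_j$ has second moment $O(1)$. So $V_j$ has entropy $O(1)$ given the record up to $s_j$, and

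$$\mathcal K_{V_j}(s_j)-\mathcal K_{V_{j-1}}(s_j)=I(V_j;\text{record up to }s_j\mid V_{j-1})\ge H_j-H_{j-1}-O(1).$$

Divide by $s_j$ and sum. By the monotonicity of $\mathcal K_V(t)/t$, the left sides telescope to at most $C$. Summation by parts then yields

$$\sum_{j\ge0}L(s_j)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\le\rho C+O\Big(\frac1{\delta t_0}\Big).$$

Since $L$ is nondecreasing, the required integral is at most $1+\delta$ times this sum. ∎

**Proof of Theorem 4(b).** Use $A=1/q$ neurons of peak rate $q\Lambda$, exactly one of which is active at any time. After each spike, the next letter of a periodic word depending on $X$ selects the active neuron. With a uniformly random position in the word, the process is stationary. The decoder reads consecutive letters at Poisson rate $q\Lambda$.

Divide the word into frames of $F$ letters. Begin each frame with $\lceil\sqrt F\rceil$ copies of letter 1. Force letter 2 at the first, the last and every $\lceil\sqrt F\rceil$-th remaining position. Frame boundaries are then recognizable, and each frame carries $F\log A-O(\sqrt F\log A)$ nats.

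Let $s_j=t_0(1+\varepsilon)^j$, let $n$ be least with $s_n\ge Kt_0$, and put

$$R=\frac{(1-2\varepsilon)C}{1+\varepsilon+n\varepsilon}.$$

Truncate the stimulus to a cube of side $(\Lambda t_0)^2$. Quantize it in layers $0,\dots,n$, so that layers $0,\dots,j$ together hold $Rs_{j+1}+O(1)$ nats. Give each layer one field in every frame. Field $j$ cycles through its data with a period of $\lfloor(1-\varepsilon)q\Lambda s_j/F\rfloor-2$ frames, and one extra bit marks the start of the cycle.

As $\Lambda t_0\to\infty$, the fields need

$$\Big(\frac{1-2\varepsilon}{1-\varepsilon}+o(1)\Big)F\log A+O(n)$$

nats per frame, so they fit for a large fixed $F$.

At a time $t\in[s_j,s_{j+1}]$, layers $0,\dots,j$ are known unless fewer than $(1-\varepsilon)q\Lambda t$ spikes have arrived. That event has probability at most $e^{-\varepsilon^2q\Lambda t/2}$. Thus, on the window,

$$L(t)\ge\min\{\rho R,\ \varepsilon^2q\Lambda/2\}\,t-O(\log\Lambda t_0).$$

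For large $K$ the minimum is $\rho R$, and $R\log K\ge(1-O(\varepsilon))C$. The area is then at least $(1-O(\varepsilon))\rho C$, with $\Lambda t_0$ arbitrarily large. ∎

**Proof of Theorem 4(c).** Necessity follows from (a). For sufficiency, let module $j$ contain $M_j=\lceil c_1(L_*(2^{j+1})+j)\rceil$ neurons of peak rate $2^{-j}$. It uses the single-level code of Section 4.4, with $q=1/2$, designed for time $2^j$. For a large constant $c_1$ and all large $j$, this gives $L(2^j)\ge L_*(2^{j+1})$. Hence $L\ge L_*$ at all large times. The integral condition implies $\sum_jM_j2^{-j}<\infty$, so discarding finitely many modules makes the total peak rate as small as required. ∎

## Supplementary Material

### S1. An unresolved cube of small conditional entropy

We prove Lemma 1. Put $\varepsilon=\gamma^4$, $h=\lceil\varepsilon T\rceil$ and $n=\lceil\varepsilon^{-2}\rceil$. Let $C_i(x)$ be the dyadic cube of side $2^{-ih}$ containing $x$, and define

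$$\xi_i=-\log\pi(C_i(X)),\qquad \bar\xi_i(X)=\mathbb E[\xi_i\mid X].$$

Let $i(x)$ be the least $i\in\{1,\dots,n\}$ with $\bar\xi_i(x)\ge\varepsilon T$, or $n$ if there is none. Set $Z=C_{i(X)}(X)$.

Given $Y_a$, we can describe $Z$ by its level, then its parent cube, then its position within the parent. Therefore

$$H(Z\mid Y_a)\le\log n+\mathbb E\,\xi_{i(X)-1}+hd\log2\le\log n+\varepsilon T+H(C_0(X))+hd\log2=O(\varepsilon T).$$

The bounded density gives $H(Z)\ge\mathbb E\,r(Z)-O(1)$. This proves the first two claims.

For the third, regard $Y_a$ as a vector of counts. For a function $V$ of $X$, put

$$\Phi_V=\log\frac{P(Y_a\mid X)}{P(Y_a\mid V)},\qquad \hat f_j=\mathbb E[f_j(X)\mid V,Y_a].$$

Adding one count in coordinate $j$ changes $\Phi_V$ by $\log(f_j/\hat f_j)$. The Poincaré inequality for independent Poisson variables of means $\mu_j$ states that

$$\operatorname{Var}\Phi(Y)\le\sum_j\mu_j\,\mathbb E\big(\Phi(Y+e_j)-\Phi(Y)\big)^2$$

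(Last and Penrose, 2017). Applied given $X$, it yields

$$\mathbb E\operatorname{Var}(\Phi_V\mid X)\le\sum_jw_j\,\mathbb E\big[f_j\log^2(f_j/\hat f_j)\big]\le2T.$$

To see the last step, note that the bracket is at most $1$ when $f_j\le\hat f_j$. Otherwise it is at most $f_j\log^2\hat f_j$, whose conditional mean is $\hat f_j\log^2\hat f_j\le1$.

Write $\Phi$ for $\Phi_V$ with $V$ constant, and $P_X$ for the prior. Bayes' formula gives

$$\xi_i=-\log P_X(C_i(X))+\Phi_{C_i(X)}-\Phi.$$

Hence $\mathbb E\operatorname{Var}(\xi_i\mid X)\le8T$. By Chebyshev's inequality, $|\xi_i-\bar\xi_i|\le\varepsilon T/2$ for all $1\le i\le n$, except with probability at most $32n/(\varepsilon^2T)$.

Both $\mathbb E[\Phi_{C_n(X)}\mid X]$ and $\mathbb E[\Phi\mid X]$ are relative entropies, so they are nonnegative. Thus

$$\bar\xi_n\ge(T/\varepsilon)\log2-O(1)-\mathbb E[\Phi\mid X].$$

Since $\mathbb E\Phi=I(a)\le T/e$, Markov's inequality gives $P(\bar\xi_n<\varepsilon T)=O(\varepsilon)$. Outside these two exceptional events, $-\log\pi(Z)\ge\varepsilon T/2$. ∎

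### S2. The mean cost of keeping only common spikes

We prove Lemma 2. By (3) we may take $y=\mathbb EU$, and we may assume $y>0$. The identity $\ell(x,y)=\int_x^y(s-x)\,ds/s$ gives

$$\mathbb E\ell(U,y)-\mathbb Eg(U,U')=\int_0^1\Delta(s)\frac{ds}s,$$

where

$$\Delta(s)=\mathbf 1_{s\le y}\,\mathbb E(s-U)_++\mathbf 1_{s>y}\,\mathbb E(U-s)_+-P(U>s)\,\mathbb E(s-U)_+ .$$

Without the weight $1/s$ the two contributions cancel:

$$\int_0^1\Delta(s)\,ds=\tfrac12\operatorname{Var}U-\tfrac12\mathbb E(U-U')_+^2=0 .$$

Clearly $\Delta\ge0$ on $[0,y]$. For $s\ge v\ge y$ we have $\mathbb E(s-U)_+\ge s-v$. Also,

$$\int_v^1(s-v)P(U>s)\,ds=\tfrac12\mathbb E(U-v)_+^2=\int_v^1\mathbb E(U-s)_+\,ds.$$

So $\int_v^1\Delta\le0$ for $v\ge y$. It follows that $\int_0^v\Delta\ge0$ for every $v\in[0,1]$. Writing $1/s=\int_s^\infty v^{-2}dv$ and exchanging the integrals proves the lemma. ∎

### S3. Selection of a pair with low cost in both directions

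We prove Lemma 3. The symmetrization is in the spirit of Shannon et al. (1967) and Komlós (1990).

Extend the functions by zero to a probability space, and write $G_{ij}=\mathbb Eg(p_i,p_j)$. For a finite set $A$ of indices, apply Lemma 2 pointwise to the empirical distribution of $(p_i)_{i\in A}$. This gives

$$|A|^{-2}\sum_{i,j\in A}G_{ij}\le\kappa.\tag{13}$$

Suppose the lemma fails for every $N$. The corresponding values of $\kappa$ lie in $[0,1]$, because $g\le1$. Take a joint limit point of these values and of the laws of $(p_i)$ on the compact space $[0,1]^{\mathbb N}$. We obtain an infinite sequence satisfying (13) for every finite $A$, with $\max\{G_{ij},G_{ji}\}\ge\kappa+\gamma$ for all $i\ne j$.

Pass to a subsequence along which $p_i^k$ converges weakly in $L^2$ for every integer $k\ge0$. For a monomial $x^ky^l$, both iterated limits of $\mathbb E\,p_i^kp_j^l$ equal the inner product of the weak limits. By uniform polynomial approximation of $g$, the two iterated limits of $G_{ij}$ also exist and have a common value $G$.

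Along a further subsequence, $G_{ij}$ and $G_{ji}$ both tend to $G$ as $i\to\infty$, uniformly in $j>i$. Hence $G\ge\kappa+\gamma$. But (13), applied to large sets $A$, gives $G\le\kappa$. This is a contradiction. ∎
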